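\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,hyperref}
\floatstyle{ruled}
\newfloat{model}{thp}{lop}
\floatname{model}{Model}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\emd}{emd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator*{\argmin}{argmin}

\title{Differential Privacy of Many Census Group-Size Tables:\\ Optimal Error up to Logarithmic Factors}
\author{Claude}
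\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A census bureau publishes many group-size tables about the same households: how many have $s$ members, $s$ children, or $s$ workers, in each of many regions. The best accuracy compatible with differential privacy is known for one table. This paper determines it for any number of tables, in the worst case and up to factors polylogarithmic in the problem parameters. It assumes that $\epsilon\le1$ and that the number of groups and a bound on their size are public. Suppose that each individual is counted in at most $\kappa$ tables. For a table counting at most $n$ individuals, with $\epsilon n$ above a constant, the optimal earth mover's error is
\[
\min\bigl\{\kappa^{1/4}\sqrt{n/\epsilon},\ \ n^{2/3}/\epsilon^{1/3}\bigr\},
\]
and the optimal $L_1$ error is $\sqrt{n/\epsilon}$ for every $\kappa$. More generally, for fixed $d$, \emph{arbitrarily many $d$-way tables have the same earth mover's rate as a single $(d+1)$-way table}. One $\epsilon$-differentially private mechanism attains these bounds for all tables at once, each relative to its own population. It outputs a synthetic dataset, so its tables are integral and mutually consistent. The lower bounds also hold for $(\epsilon,\delta)$-differential privacy with $\delta\le\epsilon/100$. The mechanism is not computationally efficient.
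\end{abstract}

\section{Introduction}

A \emph{group-size table} reports, for each $s$, the number of groups with exactly $s$ members of a given kind. The groups may be households and the members may be residents, children, or workers. The 2010 US Census published 33 tables related to such queries \cite{kuo}. Because each of them is broken down by region, one individual contributes to many published vectors of counts.

Kuo et al.~\cite{kuo} and Fioretto, Van Hentenryck, and Zhu \cite{fvz} studied the private release of \emph{one} feature over a hierarchy of regions. Their mechanisms divide the privacy budget among the levels, add noise, and then restore consistency. For a single table on $n$ individuals, the optimal earth mover's error is $\sqrt{n/\epsilon}$, up to a logarithmic factor \cite{suresh,manurangsi}. If an individual appears in $\kappa$ tables, dividing the budget raises this error to $\sqrt{\kappa n/\epsilon}$. Once $\kappa\ge\epsilon n$, that guarantee is no better than the one obtained by publishing an empty table.

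For ordinary counting queries, correlated noise makes the number of queries almost irrelevant \cite{pmw,fitzsimons}. A group-size table, however, is not a linear function of the individuals. It is linear in the groups, but a group of $N$ individuals has exponentially many possible compositions, and the general bounds then lose a power of $N$. A table may also depend heavily on a few very large groups, which no private count of groups can detect.

This paper asks how accurately a bureau can release \emph{all} of its group-size tables. It covers $d$-way tables, such as households by number of adults and number of children ($d=2$). The answer is given by the function
\begin{equation}\label{eq:rate}
\cE_d(n,\kappa)=n\cdot\min\left\{\Bigl(\frac{\sqrt\kappa}{\epsilon n}\Bigr)^{\frac1{d+1}},\ \Bigl(\frac1{\epsilon n}\Bigr)^{\frac1{d+2}}\right\}.
\end{equation}

\paragraph{Paper Contributions}
The results hold for fixed $d$ and $\epsilon\le1$, with a public number of groups and a public bound on their size. The notation $\tO$ hides factors polylogarithmic in the problem parameters.
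{\bf(1)} For any collection of tables, the paper gives an $\epsilon$-differentially private synthetic dataset in which, with high probability, every table $j$ has earth mover's error $\tO(\cE_d(n_j+1/\epsilon,\kappa))$. Here $n_j$ is the number of individuals counted by that table (Theorem~\ref{th:upper}).
{\bf(2)} It shows that the same dataset has $L_1$ error $\tO(\cE_d(n_j+1/\epsilon,1))$. In this metric, which is the one used in \cite{fvz}, additional tables cost only logarithmic factors.
{\bf(3)} It proves that both rates are optimal in the worst case over collections of tables, for $n\ge21d/\epsilon$. This remains true with $\delta\le\epsilon/100$ and without any consistency requirement (Theorem~\ref{th:lower}).
For $d=1$, the earth mover's error therefore grows as $\kappa^{1/4}$ until $\kappa\approx(\epsilon n)^{2/3}$, and then stays at $n^{2/3}/\epsilon^{1/3}$. These results concern accuracy only: no polynomial running time is claimed.

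\paragraph{Paper Organization}
Sections~\ref{sec:spec} to~\ref{sec:problem} define the data, the privacy notion, and the release problem. Section~\ref{sec:smooth} introduces the quantities to be measured. Sections~\ref{sec:small} and~\ref{sec:large} obtain the two terms of \eqref{eq:rate}, and Section~\ref{sec:main} combines them. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:concl} concludes. Table~\ref{tab:symbols} lists the main symbols. All proofs are in the appendix.

\begin{table}[t]
\centering
\begin{tabular}{@{}rl@{}}
\toprule
Notation & Description\\
\midrule
$\cX$, $\cV$ & The types of individuals and the compositions of groups\\
$G$, $N$ & The number of groups and the bound on their size\\
$k$, $d$ & The number of tables and their dimension\\
$\kappa$ & The largest number of tables counting one individual\\
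$h^j$, $n_j$ & Table $j$ and the number of individuals it counts\\
$\cD$ & The public set of admissible datasets\\
$\Lambda$, $K$ & $\lceil\log_2N\rceil$ and $\Lambda+1$\\
$h[w,y]$ & The smoothed count of $h$ at width $w$ and position $y$\\
\bottomrule
\end{tabular}
\caption{Main symbols.}\label{tab:symbols}
\end{table}

\section{Problem Specification}\label{sec:spec}

Every individual has a \emph{type} in a finite set $\cX$, which records her region and her other attributes. The \emph{composition} of a group is the multiset of its members' types. Let $\cV$ be the set of multisets over $\cX$ with at most $N$ elements, including the empty one. A dataset is a tuple $D=(v_1,\dots,v_G)\in\cV^G$. The parameters $\cX$, $G$, and $N$ are public. Since $N$ enters the bounds only through $\log N$, it may be as large as the whole population.

Let $\NN=\{0,1,\dots\}$, let $e_1,\dots,e_d$ be the unit vectors, and let $|c|$ be the $L_1$ norm of $c\in\RR^d$. A \emph{feature} is a map $z_j:\cX\to\{0,e_1,\dots,e_d\}$. It either ignores an individual or assigns her to one of $d$ disjoint categories. Given public features $z_1,\dots,z_k$, define
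\[
\sigma_j(v)=\sum_{x\in v}z_j(x),\qquad
h^j_c=\#\{u\in[G]:\sigma_j(v_u)=c\},\qquad
n_j=\sum_{c\in\NN^d}|c|\,h^j_c .
\]
The vector $h^j$ is \emph{table} $j$, and $n_j$ is its \emph{population}. The \emph{overlap} of the features is $\kappa=\max_x\#\{j:z_j(x)\ne0\}$, assumed to be at least $1$.

Two error measures are considered. The $L_1$ error is $\|h-\hat h\|_1=\sum_{c\ne0}|h_c-\hat h_c|$. The \emph{earth mover's error} $\emd(h,\hat h)$ is the least cost of transporting $h$ to $\hat h$, when moving a group from $c$ to $c'$ costs $|c-c'|$. It is the number of individuals that must be added or removed to correct the table. For $d=1$, it equals the $L_1$ distance between the cumulative counts, with size zero included \cite{kuo}.

Write $h(f)=\sum_ch_cf(c)$, and similarly for other measures. By Kantorovich--Rubinstein duality,
\begin{equation}\label{eq:dual}
\emd(h,\hat h)=\max\bigl\{h(f)-\hat h(f)\ :\ f:\NN^d\to\RR\text{ is $1$-Lipschitz for $|\cdot|$},\ f(0)=0\bigr\}.
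\end{equation}

\begin{example}
Let $\cX=\{\mathrm{GA},\mathrm{NY}\}\times\{\mathrm{adult},\mathrm{child}\}$ and $d=1$. Georgia has a household with two adults and a child, and another with one adult. New York has a household with one adult and two children. Counting residents and children in each state and in the nation gives $k=6$ and $\kappa=4$. The national table of children has $h_0=h_1=h_2=1$ and population $3$. Reporting five children in the third household gives this table $L_1$ error $2$ and earth mover's error $3$.
\end{example}

\section{Differential Privacy}

Two compositions are adjacent, written $v\sim v'$, if one is obtained from the other by adding an individual. This makes $\cV$ a connected graph of degree at most $2|\cX|$ and diameter at most $2N$. Let $\dist$ be its distance, and set $\dist(D,D')=\sum_u\dist(v_u,v'_u)$. As in \cite{kuo}, two datasets are \emph{neighbors} if their distance is $1$.

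\begin{definition}[Differential Privacy \cite{dmns,dr}]
A randomized algorithm $\cM$ on $\cV^G$ is $(\epsilon,\delta)$-differentially private if $\Pr[\cM(D)\in O]\le e^\epsilon\Pr[\cM(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$. It is $\epsilon$-differentially private if this holds with $\delta=0$.
\end{definition}

Privacy losses add up under composition and do not increase under post-processing \cite{dr}.

Throughout, $0<\epsilon\le1$, and $\beta\in(0,1)$ is a failure probability. The notation $a\lesssim b$ means $a\le C_d\,b$, where $C_d$ depends only on $d$. The notation $a=\tO(b)$ means $a\lesssim b\,\ln^C\bigl(4GNk|\cX|/(\epsilon\beta)\bigr)$ for an absolute constant $C$.

\section{The Privacy-Preserving Multi-Table Release Problem}\label{sec:problem}

Public knowledge about the data is described by a nonempty set $\cD\subseteq\cV^G$ of \emph{admissible} datasets. The problem is to release a dataset $\hat D$, and hence its tables $\hat h^1,\dots,\hat h^k$, under three conditions:
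\begin{enumerate}
\item \textsl{Privacy}: the mechanism is $\epsilon$-differentially private on all of $\cV^G$.
\item \textsl{Admissibility}: $\hat D$ always belongs to $\cD$.
\item \textsl{Accuracy}: if $D\in\cD$, then all tables are accurate together with probability at least $1-\beta$.
\end{enumerate}

The Privacy-preserving Group Size Release (PGSR) problem of \cite{fvz} is a special case. Take $d=1$ and one feature for each region of an $L$-level hierarchy, counting its residents, so that $\kappa=L$. Let $\cD$ contain the datasets whose groups are nonempty and each lie within one leaf region. The tables of any $\hat D\in\cD$ are then non-negative and integral. Their cells of positive size add up along the hierarchy and total $G$ at each level. These are the validity, consistency, and faithfulness conditions of PGSR. With $F$ attributes per region, $\kappa\le FL$. The model also allows overlapping regions and groups whose members lie in several regions.

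\section{Smoothed Counts for Reduced Sensitivity}\label{sec:smooth}

For $y\in\NN^d$, let $\chi_y(x)=\prod_{i=1}^d\max\{0,1-|x_i-y_i|\}$. On the non-negative orthant, $\sum_y\chi_y(x)=1$ and $\sum_yy\,\chi_y(x)=x$. A \emph{width} is a number $w\in\{1,2,4,\dots,2^\Lambda\}$, where $\Lambda=\lceil\log_2N\rceil$. There are $K=\Lambda+1$ widths. The \emph{smoothed counts} of a measure $h$ on $\{c\in\NN^d:|c|\le N\}$ are
\[
h[w,y]=\sum_ch_c\,\chi_y(c/w).
\]
They vanish unless $y\in\{0,\dots,N\}^d$, and $h[1,y]=h_y$. At the largest width, they vanish unless $y\in\{0,1\}^d$. One individual changes a smoothed count of a table by at most $1/w$.

When two non-negative measures $h$ and $\hat h$ are compared, the paper writes
\[
\nu=h-\hat h,\qquad \bar h=h+\hat h,\qquad \bar n=\sum_c|c|\,\bar h_c,\qquad \Delta_w=w\sum_{y\ne0}\bigl|\nu[w,y]\bigr| .
\]
Since $\sum_y|y|\chi_y(x)=|x|$, every width $w$ and every $B>0$ satisfy
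\begin{equation}\label{eq:mass}
\sum_yw|y|\,\bar h[w,y]=\bar n,\qquad\text{and hence}\qquad w\sum_{|y|>B}\bigl|\nu[w,y]\bigr|\le\frac{\bar n}B .
\end{equation}
At most $(2B)^d$ positions have $0<|y|\le B$. So only a few smoothed counts matter at each width. The next lemma relates them to the test functions in \eqref{eq:dual}.

\begin{lemma}\label{lm:interp}
Let $f:\NN^d\to\RR$ be $1$-Lipschitz with $f(0)=0$, and let $W$ be a width. Then
\[
|\nu(f)|\le2d\sum_{w<W}\Delta_w+\sum_{y\ne0}|f(Wy)|\,\bigl|\nu[W,y]\bigr| .
\]
\end{lemma}

\section{A Mechanism for Small Overlap}\label{sec:small}

Let $R(D)$ be the vector of the $J=kK(N+1)^d$ numbers $w\,h^j[w,y]$. Its $L_2$ sensitivity is $\tO(\sqrt\kappa)$, which suggests Gaussian noise. Gaussian noise only provides approximate privacy, so the mechanism samples from an envelope of Gaussian densities. The envelope idea is from \cite{fitzsimons}, where it is applied to multiplicative weights.

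Let $g_{D'}$ be the Gaussian density with mean $R(D')$ and covariance $s^2I$, set to zero outside the cube $\|\xi-R(D')\|_\infty\le s\sqrt{2\ln(4J)}$. The mechanism $\cM_{\rm env}$ draws $\xi\in\RR^J$ with density proportional to
\[
p_D(\xi)=\max_{D'\in\cV^G}e^{-\epsilon\dist(D,D')/2}\,g_{D'}(\xi).
\]

\begin{lemma}\label{lm:env}
$\cM_{\rm env}$ is $\epsilon$-differentially private. There are public values $s$ and $A=\tO(\sqrt\kappa/\epsilon)$ such that, for every $D$, $\|\xi-R(D)\|_\infty\le A$ with probability at least $1-\beta$.
\end{lemma}

The proof must show that distant datasets add little mass to $p_D$. This holds because the contribution of a group to $R$ is a Lipschitz function of the linear statistics $\sigma_j(v)$. Balancing the noise against the tail in \eqref{eq:mass} then gives the first term of \eqref{eq:rate}.

\begin{lemma}\label{lm:few}
If two tables satisfy $w\,|\nu[w,y]|\le2A$ for all $w$ and $y$, then $\emd(h,\hat h)\lesssim K\,\bar n^{\frac d{d+1}}A^{\frac1{d+1}}$.
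\end{lemma}

\section{A Mechanism for Arbitrary Overlap}\label{sec:large}

This section removes the dependence on $\kappa$. It first gives a subroutine for counting groups, and then applies it to thinned versions of the data.

\subsection{Counting Groups}

Consider non-negative measures on $\cV$ with a public total mass $m\ge1$. Two such measures are \emph{adjacent} if
\[
\mu'-\mu=\sum_ia_i(\one_{v'_i}-\one_{v_i}),\qquad\text{where } v_i\sim v'_i,\quad a_i\ge0,\quad\sum_ia_i\le1 .
\]
Let $\Phi$ be a finite nonempty family of functions $\cV\to[0,1]$, and set
\[
\lambda=\ln(8|\cX|m),\qquad\tau=\frac{4\lambda}\epsilon\ln\frac{4|\Phi|}\beta .
\]
Let $\cQ$ be the polytope of non-negative measures $Q$ of mass $m$ with $Q(v)\le e^\lambda Q(v')$ whenever $v\sim v'$. Its members are positive everywhere, since $\cV$ is connected.

Each finite word $\omega$ over the alphabet $\Phi\times\{+,-\}$ defines a public candidate $Q_\omega\in\cQ$. The empty word gives the uniform measure. Appending a letter performs a multiplicative update followed by a projection:
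\begin{equation}\label{eq:update}
Q_{\omega(\phi,\pm)}=\argmin_{Q\in\cQ}\sum_vQ(v)\ln\frac{Q(v)}{Q_\omega(v)e^{\theta\phi(v)}},
\qquad\theta=\pm\sqrt{\frac\tau{\tau+Q_\omega(\phi)}} .
\end{equation}
The input $\mu$ is smoothed into the measure
\[
P_\mu(v')=\sum_v\mu(v)\,\Pi(v,v'),\qquad\Pi(v,v')=\frac{e^{-\lambda\dist(v,v')}}{\sum_{v''}e^{-\lambda\dist(v,v'')}} .
\]
The mechanism $\cM_{\rm cnt}$ draws a word with probability proportional to
\[
\pi_\mu(\omega)=(4|\Phi|)^{-\operatorname{length}(\omega)}\exp\Bigl(\frac\epsilon{4\lambda}P_\mu(\ln Q_\omega)\Bigr)
\]
and outputs $Q=Q_\omega$.

\begin{lemma}\label{lm:count}
$\cM_{\rm cnt}$ is well defined and is $\epsilon$-differentially private for adjacent measures. With probability at least $1-\beta$, every $\phi\in\Phi$ satisfies $\bigl|\sqrt{\mu(\phi)}-\sqrt{Q(\phi)}\bigr|\le4\sqrt\tau$.
\end{lemma}

The polytope keeps the sensitivity of the log-likelihood small. Accuracy holds because every inaccurate word has a one-letter extension of much larger weight.

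\subsection{Thinning the Groups}

Lemma~\ref{lm:count} does not by itself control the earth mover's error. It may misplace about $\tau$ groups, and these may contain the entire population of a table. The remedy is to replace a large group by many small samples of itself.

For $\ell\in\{0,\dots,\Lambda\}$, let $v^{(\ell)}$ be obtained from $v$ by keeping each member independently with probability $2^{-\ell}$. Define the \emph{thinned measure}
\[
\mu^\ell_D(v)=2^\ell\sum_{u=1}^G\Pr\bigl[v_u^{(\ell)}=v\bigr].
\]
For a fixed table $h=h^j$, its \emph{thinned table} $h^{(\ell)}$ is the image of $\mu^\ell_D$ under $\sigma_j$. In particular, $h^{(0)}=h$.

\begin{lemma}\label{lm:thin}
The measure $\mu^\ell_D$ has mass $2^\ell G$, and each thinned table has the same population as the original table. If $D$ and $D'$ are neighbors, then $\mu^\ell_D$ and $\mu^\ell_{D'}$ are adjacent.
\end{lemma}

A group thus receives weight $2^\ell$ at no additional privacy cost. In exchange, its size is blurred by sampling. \emph{The central observation is that the blur introduced by one halving can be measured at the preceding level, where only small sizes matter.}

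To see this, take $d=1$ and a test function $F$. One halving changes its value by
\[
\psi(c)=F(c)-\EE F\bigl(2\Bin(c,\tfrac12)\bigr),
\]
which is Lipschitz and at most $\sqrt c$ in magnitude. Sizes above $B^2$ therefore contribute at most $\bar n/B$. Smaller sizes are resolved by about $B$ smoothed counts per width, with total error about $\sqrt{\tau\bar nB}$. The two terms balance at $\bar n^{2/3}\tau^{1/3}$. The next lemma, which is the main technical result, proves this in every dimension.

\begin{lemma}\label{lm:many}
Let $h$ and $\hat h$ be the tables of two datasets for the same feature, and let $n$ be the population of $h$. Suppose that, for some $T>0$ and all $\ell$, $w$, and $y$,
\begin{equation}\label{eq:close}
\bigl|\nu^{(\ell)}[w,y]\bigr|\le\sqrt{T\,\bar h^{(\ell)}[w,y]},
\end{equation}
where $\nu^{(\ell)}=h^{(\ell)}-\hat h^{(\ell)}$ and $\bar h^{(\ell)}=h^{(\ell)}+\hat h^{(\ell)}$. Then
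\[
\bar n\lesssim n+T,\qquad
\|h-\hat h\|_1\lesssim\bar n^{\frac d{d+1}}(KT)^{\frac1{d+1}},\qquad
\emd(h,\hat h)\lesssim K^2\,\bar n^{\frac{d+1}{d+2}}(KT)^{\frac1{d+2}} .
\]
\end{lemma}

\section{The Optimization-Based Release Mechanism}\label{sec:main}

The final mechanism $\cM$ has a measurement phase and a post-processing phase. Let $\Phi$ be the family of the $J$ functions $v\mapsto\chi_y(\sigma_j(v)/w)$.

The measurement phase runs $\cM_{\rm env}$ with parameters $(\epsilon/2,\beta/2)$, obtaining $\xi$ and the radius $A$. For each $\ell$, it also runs $\cM_{\rm cnt}$ on $\mu^\ell_D$ with parameters $(\epsilon/(2K),\beta/(2K))$, obtaining $Q^\ell$. Since $2^\ell\le2N$, the value of $\tau$ in each of these runs is at most
\[
\tau^*=\frac{8K}\epsilon\,\ln(16|\cX|GN)\,\ln\frac{8KJ}\beta=\tO(1/\epsilon).
\]
The post-processing phase returns the first solution of Model~\ref{model} in a fixed order. If there is no solution, it returns a fixed member of $\cD$.

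\begin{model}[t]
\caption{Post-processing for $\cM$}\label{model}
\vspace{-8pt}
\begin{align}
\text{Find}\quad&\hat D\in\cD\notag\\
\text{such that}\quad&\|R(\hat D)-\xi\|_\infty\le A,\tag{P1}\label{P1}\\
&\Bigl|\sqrt{\mu^\ell_{\hat D}(\phi)}-\sqrt{Q^\ell(\phi)}\Bigr|\le4\sqrt{\tau^*}\qquad\forall\,\ell\in\{0,\dots,\Lambda\},\ \phi\in\Phi.\tag{P2}\label{P2}
\end{align}
\vspace{-12pt}
\end{model}

\begin{theorem}\label{th:upper}
Let $0<\epsilon\le1$ and $0<\beta<1$. Consider any features $z_1,\dots,z_k$ of dimension $d$ and overlap $\kappa$, and any nonempty public set $\cD\subseteq\cV^G$. The mechanism $\cM$ is $\epsilon$-differentially private and always outputs a member of $\cD$. For every $D\in\cD$, with probability at least $1-\beta$, all $j\in[k]$ satisfy
\[
\emd(h^j,\hat h^j)=\tO\bigl(\cE_d(n_j+1/\epsilon,\ \kappa)\bigr),\qquad
\|h^j-\hat h^j\|_1=\tO\bigl(\cE_d(n_j+1/\epsilon,\ 1)\bigr).
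\]
\end{theorem}

The mechanism does not need to know the populations $n_j$. Up to logarithmic factors, the guarantee for a county table is governed by the population of that county, even though the table is consistent with all state and national tables.

\section{Lower Bounds}\label{sec:lower}

The lower bounds apply to mechanisms that output tables directly. These tables need not be integral or consistent with one another. In part (a), they are non-negative with total mass $G$, so that $\emd$ is defined.

\begin{theorem}\label{th:lower}
Let $0<\epsilon\le1$ and $0\le\delta\le\epsilon/100$. Let $\kappa\ge1$ and $n\ge21d/\epsilon$ be integers, and let $G=N=n$.
\begin{enumerate}
\item[(a)] There are at most $\min\{\kappa,n\}$ features, on at most $3n$ types, with the following property. Every $(\epsilon,\delta)$-differentially private mechanism has $\EE\emd(h^j,\hat h^j)\gtrsim\cE_d(n,\kappa)$ for some $j$ and some dataset with at most $n$ individuals.
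\item[(b)] There is a single feature, on $d$ types, for which every such mechanism has $\EE\|h-\hat h\|_1\gtrsim\cE_d(n,1)$ on some dataset with at most $n$ individuals.
\end{enumerate}
\end{theorem}

The construction for (a) places $B^d$ groups on a grid of sizes, so that each group can be recognized in every table. Each group holds $q\le\kappa$ secret bits, and the tables reveal their Hadamard transform. Privacy forces an error of order $\sqrt q/\epsilon$ per group, which is also the order of the grid spacing. Groups of size about $B\sqrt q/\epsilon$ have room for their bits only if $q\lesssim B^2$. This limit produces the second term of \eqref{eq:rate}.

The errors of $\cM$ never exceed $2GN$, so taking $\beta=1/(2GN)$ turns Theorem~\ref{th:upper} into a bound in expectation. On the instances of Theorem~\ref{th:lower}, the two theorems then match up to powers of $\log n$. For $\kappa\ge(\epsilon n)^{2/(d+2)}$, the earth mover's rate is $\cE_d(n,\kappa)=\cE_{d+1}(n,1)$, which is that of a single table with one more dimension. The lower bound is a worst case over features. It does not say that a particular collection, such as one hierarchy, needs the full dependence on $\kappa$.

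\section{Related Work}\label{sec:related}

A single table with $d=1$ is also called an unattributed or anonymized histogram. Its private release was studied by Hay et al.~\cite{hay}, Blocki et al.~\cite{blocki}, and Ald\`a and Simon \cite{alda}. Suresh \cite{suresh} and Manurangsi \cite{manurangsi} determined its optimal earth mover's error, which is $\Theta(\sqrt{n\log(1/\epsilon)/\epsilon})$ in the high-privacy regime. For one such table, their bounds are sharper than those above by logarithmic factors. Advanced composition \cite{drv} of Suresh's mechanism already gives the $\kappa^{1/4}$ upper bound for $d=1$, but with $\delta>0$ and without consistency.

The hierarchical problem is due to Kuo et al.~\cite{kuo}. Fioretto et al.~\cite{fvz}, whose formulation is the starting point of this paper, gave fast algorithms for its post-processing. Both works treat one attribute and evaluate accuracy experimentally. Ghazi et al.~\cite{gkkm} recover a table from independently perturbed group sizes. Their estimator can be applied to any fixed subset of the groups, but a new attribute requires new measurements.

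For linear queries, the main tool is private multiplicative weights \cite{pmw}. The square-root rate under pure privacy was established by Fitzsimons \cite{fitzsimons}, and Zou \cite{zou} gave a polynomial-time mechanism with the same dependence on the dataset size. Applied with groups as records, these bounds depend polynomially on $\log|\cV|$, which can be of order $N\log|\cX|$. Relative-error guarantees were introduced in \cite{prem}. A related benefit of protecting only part of a record was shown for histograms in \cite{gkms}. For arbitrary low-sensitivity queries, boosting \cite{drv} gives error about $\sqrt n$ per query, at constant $\epsilon$ and with $\delta>0$. Combined with bucketing, this yields earth mover's error about $n^{3/4}$ for $d=1$, against the optimal $n^{2/3}$.

Several ingredients of the proofs come from earlier work. The subroutine $\cM_{\rm cnt}$ combines the exponential mechanism \cite{mt}, multiplicative weights \cite{pmw}, information projections \cite{csiszar}, and the privacy of posterior sampling with Lipschitz log-likelihoods \cite{dnmr}. The sum over thinning levels follows the idea of multilevel Monte Carlo \cite{giles}. Multiscale bounds on transport cost are classical, and were used for private synthetic data in \cite{bsv}. The lower bound combines well-separated group sizes, as in \cite{alda,manurangsi}, with the Hadamard attack of Dwork and Yekhanin \cite{dy}.

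\section{Conclusions}\label{sec:concl}

This paper determined, up to logarithmic factors and for $\epsilon\le1$, the worst-case error of releasing any number of group-size tables of a fixed dimension. In $L_1$ error, many tables cost about as much as one. In earth mover's error, they cost at most one additional dimension, and this cost can be necessary. Requiring pure privacy, integrality, and consistency changes neither rate. The mechanism works over exponentially large sets, and it remains open whether these rates can be attained in polynomial time. The exact logarithmic factors are also open.

\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lm:interp}]
Let $I_wf(x)=\sum_yf(wy)\chi_y(x/w)$ be the multi-affine interpolation of $f$ on the grid $w\NN^d$. Then $I_1f=f$ on $\NN^d$, and $\nu(I_wf)=\sum_yf(wy)\nu[w,y]$. The function $I_{2w}f$ is multi-affine on each cell of the finer grid, so $I_wI_{2w}f=I_{2w}f$. Hence, on $\NN^d$,
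\[
f=\sum_{w<W}I_w(f-I_{2w}f)+I_Wf .
\]
The value $I_{2w}f(x)$ is an average of values of $f$ at points within distance $2dw$ of $x$. So $|f-I_{2w}f|\le2dw$. Both $f$ and $f-I_{2w}f$ vanish at $0$. Applying $\nu$ to the decomposition proves the claim.
\end{proof}

The next proof uses three standard facts. In them, $\gamma$ and $\gamma'$ are standard Gaussian vectors and all index sets are finite.
\begin{enumerate}
\item[(G1)] If $\|a_i-a_{i'}\|_2\le\|b_i-b_{i'}\|_2$ for all $i,i'$, then $\EE\max_i\langle\gamma,a_i\rangle\le\EE\max_i\langle\gamma',b_i\rangle$. This is the Sudakov--Fernique inequality \cite{blm}.
\item[(G2)] If $Z_1,\dots,Z_M$ are $b$-Lipschitz functions of $\gamma$, then $\EE\max_iZ_i\le\max_i\EE Z_i+b\sqrt{2\ln M}$. This follows from Gaussian concentration \cite{blm}.
\item[(G3)] $\EE\exp\bigl(\max_i(\langle\gamma,a_i\rangle-\|a_i\|_2^2/2)\bigr)\le\exp\bigl(\EE\max_i\langle\gamma,a_i\rangle\bigr)$ \cite{vitale}.
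\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lm:env}]
For neighboring datasets, the functions $p_D$ are within a factor $e^{\epsilon/2}$ of each other, by the triangle inequality. So are their integrals, which are finite and positive. This proves privacy.

\emph{A Lipschitz bound.} Write $R(D)=\sum_uR(v_u)$, where $R(v)$ has coordinates $w\chi_y(\sigma_j(v)/w)$. When $c$ changes by $e_i$, each number $w\chi_y(c/w)$ changes by at most $1$. For a fixed width, the absolute changes sum to at most $2$. Let $\sigma(v)$ and $z(x)$ be the concatenations over $j$ of $\sigma_j(v)$ and $z_j(x)$. Moving one unit step at a time gives
\[
\|R(v)-R(v')\|_2\le\Gamma\,\|\sigma(v)-\sigma(v')\|_2,\qquad\|R(D)-R(D')\|_\infty\le\dist(D,D'),
\]
where $\Gamma=2\sqrt{dK}$. Moreover, $\sigma(v)-\sigma(v')$ is a sum of $\dist(v,v')$ vectors $\pm z(x)$, each of Euclidean norm at most $\sqrt\kappa$.

\emph{The Gaussian width of a ball.} Fix $D$. For $u\in[G]$ and $t\in[2N]$, let
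\[
Z_{u,t}=\frac1t\max_{v:\,\dist(v,v_u)\le t}\langle\gamma,R(v)-R(v_u)\rangle\ \ge0 .
\]
By (G1) and (G2), $\EE Z_{u,t}\le\Gamma\,\EE\max_x|\langle\gamma',z(x)\rangle|\le\Gamma\sqrt{2\kappa\ln(2|\cX|)}$. Each $Z_{u,t}$ is $\Gamma\sqrt\kappa$-Lipschitz in $\gamma$. By (G2) again,
\[
\EE\max_{u,t}Z_{u,t}\le\rho:=\Gamma\sqrt{2\kappa}\,\bigl(\sqrt{\ln(2|\cX|)}+\sqrt{\ln(2GN)}\bigr).
\]
Summing over the groups, every $D'$ satisfies $\langle\gamma,R(D')-R(D)\rangle\le\dist(D,D')\max_{u,t}Z_{u,t}$.

\emph{The mass of distant datasets.} Take $s=4\rho/\epsilon$ and let $a_{D'}=(R(D')-R(D))/s$. Dropping the truncation, substituting $\xi=R(D)+s\gamma$, and using (G3) gives, for each integer $t\ge0$,
\[
\int\max_{\dist(D,D')\le t}g_{D'}(\xi)\,d\xi
\le\EE\exp\Bigl(\max_{\dist(D,D')\le t}\bigl(\langle\gamma,a_{D'}\rangle-\tfrac12\|a_{D'}\|_2^2\bigr)\Bigr)
\le e^{t\rho/s}=e^{\epsilon t/4}.
\]
A union bound over the coordinates gives $\int p_D\ge\int g_D\ge1/2$. Set
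\[
t_0=\frac4\epsilon\ln\frac{10}{\epsilon\beta},\qquad A=s\sqrt{2\ln(4J)}+t_0=\tO(\sqrt\kappa/\epsilon).
\]
If $\|\xi-R(D)\|_\infty>A$, then $g_{D'}(\xi)=0$ whenever $\dist(D,D')\le t_0$. The probability of such an output is therefore at most
\[
2\sum_{t>t_0}e^{-\epsilon t/2}e^{\epsilon t/4}\le\frac{2e^{-\epsilon t_0/4}}{1-e^{-\epsilon/4}}\le\frac{10}\epsilon e^{-\epsilon t_0/4}=\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:few}]
The case $\bar n=0$ is trivial. Otherwise, \eqref{eq:mass} gives $\Delta_w\le2A(2B)^d+\bar n/B$ for every $B>0$. With $B=(\bar n/A)^{1/(d+1)}$, this is $\lesssim\bar n^{d/(d+1)}A^{1/(d+1)}$. Apply Lemma~\ref{lm:interp} with $W=2^\Lambda$. Only $y\in\{0,1\}^d$ contribute to its last term, and for these $|f(Wy)|\le dW$. By \eqref{eq:dual}, $\emd(h,\hat h)\le2d\sum_w\Delta_w$, a sum of $K$ terms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:count}]
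The minimizer in \eqref{eq:update} exists and is unique, by compactness and strict convexity. Since $P_\mu(\ln Q_\omega)\le m\ln m$ and $\sum_\omega(4|\Phi|)^{-\operatorname{length}(\omega)}=2$, the weights $\pi_\mu$ have a finite sum.

\emph{Smoothing.} The measure $P=P_\mu$ has mass $m$. It belongs to $\cQ$, because $\Pi(v,v')\le e^\lambda\Pi(v,v'')$ whenever $v'\sim v''$. At most $(2|\cX|)^r$ compositions lie at distance $r$ from $v$, and the denominator of $\Pi$ is at least $1$. Thus
\begin{equation}\label{eq:move}
\sum_{v'}\Pi(v,v')\dist(v,v')\le\sum_{r\ge1}r(4m)^{-r}\le\frac1{2m}.
\end{equation}
In particular, $|P(\phi)-\mu(\phi)|\le1/2$ for all $\phi\in\Phi$.

\emph{Privacy.} For $Q\in\cQ$, the function $\ln Q$ is $\lambda$-Lipschitz on $\cV$. By \eqref{eq:move}, the function $\eta(v)=\sum_{v'}\Pi(v,v')\ln Q(v')$ is within $\lambda/2$ of $\ln Q(v)$. So $\eta$ changes by at most $2\lambda$ along an edge. The score $P_\mu(\ln Q)=\mu(\eta)$ therefore changes by at most $2\lambda$ between adjacent measures. Each weight, and the sum of the weights, changes by a factor of at most $e^{\epsilon/2}$.

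\emph{One update.} Let $Q=Q_\omega$, $Q'=Q_{\omega(\phi,\pm)}$, and $\tilde Q=Qe^{\theta\phi}$. Put $a=P(\phi)$ and $b=Q(\phi)$. Since $P\in\cQ$ and $P$ has the same mass as $Q'$, first-order optimality in \eqref{eq:update} gives
\[
P\bigl(\ln(Q'/\tilde Q)\bigr)\ \ge\ Q'\bigl(\ln(Q'/\tilde Q)\bigr)\ \ge\ m-Q(e^{\theta\phi})\ \ge\ -\theta b-\theta^2b .
\]
The second step uses $x\ln(x/y)\ge x-y$. The third uses $e^x\le1+x+x^2$ for $|x|\le1$, and $\phi^2\le\phi$. As $\theta^2b\le\tau$, it follows that
\begin{equation}\label{eq:gain}
P(\ln Q')-P(\ln Q)\ge\theta(a-b)-\tau .
\end{equation}

\emph{Accuracy.} Call $\omega$ \emph{bad} if $|a-b|\ge2\sqrt{\tau(\tau+b)}$ for some $\phi$. For each bad word, choose such a $\phi$, and let $\omega^+$ extend $\omega$ by $\phi$ and the sign of $a-b$. By \eqref{eq:gain}, the score increases by at least $\tau$. Therefore
\[
\pi_\mu(\omega^+)\ge\frac{e^{\epsilon\tau/(4\lambda)}}{4|\Phi|}\,\pi_\mu(\omega)=\frac{\pi_\mu(\omega)}\beta .
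\]
The map $\omega\mapsto\omega^+$ is injective, so the bad words have total probability at most $\beta$.

If $\omega$ is not bad, then $|\sqrt a-\sqrt b|<3\sqrt\tau$ for every $\phi$. Indeed, otherwise $\sqrt a+\sqrt b\ge\max\{\sqrt b,3\sqrt\tau\}$, and
\[
|a-b|\ge3\sqrt\tau\,(\sqrt a+\sqrt b)\ge2\sqrt{\tau b}+3\tau\ge2\sqrt{\tau(\tau+b)} .
\]
Finally, $|\sqrt a-\sqrt{\mu(\phi)}|\le1\le\sqrt\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:thin}]
The mass is $2^\ell G$ by definition. The population is preserved because $2^\ell\,\EE|\sigma_j(v^{(\ell)})|=|\sigma_j(v)|$. Suppose that $D'$ adds an individual of type $x$ to group $u$. She is kept with probability $2^{-\ell}$, so
\[
\mu^\ell_{D'}-\mu^\ell_D=\sum_{v\subseteq v_u}\Pr\bigl[v_u^{(\ell)}=v\bigr]\,(\one_{v+x}-\one_v).
\]
The coefficients are non-negative and sum to $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:many}]
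Assume $\bar n>0$, since the lemma is trivial otherwise. By Lemma~\ref{lm:thin}, $\bar n$ is the same at every level $\ell$. Write $\Bin(c,p)$ for a vector of independent binomials with parameters $(c_i,p)$. The $d$ categories are disjoint, so
\[
h^{(\ell)}_c=2^\ell\sum_{c'}h_{c'}\Pr\bigl[\Bin(c',2^{-\ell})=c\bigr].
\]

\emph{Step 1: the last level.} Let $p=2^{-\Lambda}\le1/N$. For $0\le s\le N$ and $r\ge1$,
\[
\Pr[\Bin(s,p)=r]\le\frac{(sp)^r}{r!}\le\frac{sp}{r!}.
\]
Thus $\sum_{|c|=r}\bar h^{(\Lambda)}_c\le\bar n/r!$. At most $(r+1)^{d-1}$ vectors $c$ have $|c|=r$. By \eqref{eq:close} with $w=1$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:last}
\sum_c|c|\,\bigl|\nu^{(\Lambda)}_c\bigr|\le\sum_{r\ge1}r\sqrt{\frac{(r+1)^{d-1}\,T\bar n}{r!}}\lesssim\sqrt{T\bar n}.
\end{equation}
The left side bounds the difference of the two populations, which is $|\bar n-2n|$. Hence $\bar n\lesssim n+T$.

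\emph{Step 2: one width.} Let $\Delta^{(\ell)}_w$ denote $\Delta_w$ for the tables thinned at level $\ell$. For $B>0$, the sum of $1/|y|$ over $y\in\{0,\dots,N\}^d$ with $0<|y|\le B$ is at most $(2B)^{d-1}(1+\ln(dN))\lesssim KB^{d-1}$. For $y\ne0$, \eqref{eq:close} can be written as
\[
w\bigl|\nu^{(\ell)}[w,y]\bigr|\le\sqrt{Tw/|y|}\cdot\sqrt{w|y|\,\bar h^{(\ell)}[w,y]} .
\]
The Cauchy--Schwarz inequality for $|y|\le B$, together with both parts of \eqref{eq:mass}, gives
\begin{equation}\label{eq:width}
\Delta^{(\ell)}_w\lesssim\sqrt{KT\bar n\,wB^{d-1}}+\bar n/B .
\end{equation}
Since $\|h-\hat h\|_1=\Delta^{(0)}_1$, the choice $B=(\bar n/(KT))^{1/(d+1)}$ proves the $L_1$ bound.

\emph{Step 3: telescoping.} Let $b=(\bar n/(KT))^{1/(d+2)}$. It remains to show that $\emd(h,\hat h)\lesssim K^2\bar n/b$. Since $\emd(h,\hat h)\le\bar n$, assume $b\ge1$. Let $f$ be as in \eqref{eq:dual}, and define
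\[
F_\ell(c)=2^{-\ell}f(2^\ell c),\qquad\psi_\ell(c)=F_\ell(c)-\EE F_\ell\bigl(2\Bin(c,\tfrac12)\bigr).
\]
Each $F_\ell$ is $1$-Lipschitz and vanishes at $0$. Thinning at rate $2^{-\ell}$ and then at rate $1/2$ is the same as thinning at rate $2^{-\ell-1}$. Hence
\[
h^{(\ell+1)}(F_{\ell+1})=\sum_ch^{(\ell)}_c\,\EE F_\ell\bigl(2\Bin(c,\tfrac12)\bigr)=h^{(\ell)}(F_\ell)-h^{(\ell)}(\psi_\ell).
\]
The same identity holds for $\hat h$, so
\begin{equation}\label{eq:tele}
\nu(f)=\nu^{(\Lambda)}(F_\Lambda)+\sum_{\ell<\Lambda}\nu^{(\ell)}(\psi_\ell).
\end{equation}
By \eqref{eq:last}, the first term is $\lesssim\sqrt{T\bar n}\le\bar n/b$ in absolute value.

The functions $\psi_\ell$ have two properties. First, they are $2$-Lipschitz: increasing $c_i$ by one adds to $2\Bin(c,\frac12)$ an independent vector of expected norm $1$. Second, $2\Bin(c_i,\frac12)$ has mean $c_i$ and variance $c_i$, so
\begin{equation}\label{eq:psi}
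|\psi_\ell(c)|\le\sum_i\sqrt{c_i}\le\sqrt{d\,|c|}.
\end{equation}

\emph{Step 4: one level.} Let $B$ be the power of two in $[db,2db)$, and let $W=\min\{B,2^\Lambda\}$. Apply Lemma~\ref{lm:interp} to $\psi_\ell/2$ and the tables thinned at level $\ell$. With \eqref{eq:psi}, this gives
\[
\bigl|\nu^{(\ell)}(\psi_\ell)\bigr|\lesssim\sum_{w<W}\Delta^{(\ell)}_w+\sum_{y\ne0}\sqrt{W|y|}\,\bigl|\nu^{(\ell)}[W,y]\bigr| .
\]
By \eqref{eq:width} and $\sum_{w<W}\sqrt w\lesssim\sqrt B$, the first sum is $\lesssim\sqrt{KT\bar nB^d}+K\bar n/B$. Split the second sum into two parts.
\begin{itemize}
\item The terms with $|y|\le B$ total at most $\sqrt{(2B)^d\,T\bar n}$, by \eqref{eq:close}, the Cauchy--Schwarz inequality, and \eqref{eq:mass}.
\item The terms with $|y|>B$ vanish if $W=2^\Lambda$, because $B\ge d$. Otherwise $W=B$, so $\sqrt{W|y|}\le W|y|/B$, and by \eqref{eq:mass} they total at most $\bar n/B$.
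\end{itemize}
Since $\sqrt{KT\bar n\,b^d}=\bar n/b$, it follows that $|\nu^{(\ell)}(\psi_\ell)|\lesssim K\bar n/b$. Summing over the fewer than $K$ levels in \eqref{eq:tele} and using \eqref{eq:dual} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Lemmas~\ref{lm:env}, \ref{lm:count}, and~\ref{lm:thin}, the measurements have total privacy loss $\epsilon/2+K\cdot\epsilon/(2K)=\epsilon$. The post-processing uses only these measurements and public information, and its output is in $\cD$.

Let $D\in\cD$. With probability at least $1-\beta$, all measurements meet their accuracy guarantees. Then $D$ is a solution of Model~\ref{model}, and so the output $\hat D$ is also a solution. Fix $j$, and compare $h=h^j$ with $\hat h=\hat h^j$.

Both datasets satisfy \eqref{P1}, which gives the hypothesis of Lemma~\ref{lm:few}. For $\phi(v)=\chi_y(\sigma_j(v)/w)$, one has $\mu^\ell_D(\phi)=h^{(\ell)}[w,y]$. Both datasets satisfy \eqref{P2}, so $a=h^{(\ell)}[w,y]$ and $\hat a=\hat h^{(\ell)}[w,y]$ obey
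\[
|a-\hat a|\le8\sqrt{\tau^*}\,(\sqrt a+\sqrt{\hat a})\le\sqrt{128\,\tau^*(a+\hat a)} .
\]
This is \eqref{eq:close} with $T=128\tau^*$. Lemma~\ref{lm:many} gives $\bar n=\tO(n_j+1/\epsilon)$. Substitute this bound, $A=\tO(\sqrt\kappa/\epsilon)$, and $KT=\tO(1/\epsilon)$ into Lemmas~\ref{lm:few} and~\ref{lm:many}. Their two earth mover's bounds are the two terms of \eqref{eq:rate}. The $L_1$ bound follows because $\cE_d(n,1)=n^{d/(d+1)}\epsilon^{-1/(d+1)}$ for $n\ge1/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $m=\lfloor1/\epsilon\rfloor$, so that $1/(2\epsilon)\le m\le1/\epsilon$. Let $P_+$ and $P_-$ be the output distributions on two datasets at distance at most $2m$. Iterating the privacy inequality gives $P_\pm(O)\le e^2P_\mp(O)+\delta'$, where $\delta'=2me^2\delta\le0.15$. Adding this inequality for $O$ to the reverse one for its complement gives
\[
P_+(O)-P_-(O)\le\frac{e^2-1+2\delta'}{e^2+1}\le\frac45 .
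\]
Equivalently,
\begin{equation}\label{eq:tv}
\int\min\{dP_+,dP_-\}\ge\frac15 .
\end{equation}

\emph{Part (a): the instance.} Let $M=n/(21dm)$, so that $1\le M\le\epsilon n$. Let $q\ge1$ be the largest power of $4$ with $q\le\min\{\kappa,M^{2/(d+2)}\}$, and let $B=\lfloor(M/\sqrt q)^{1/(d+1)}\rfloor$. Since $\sqrt q$ is an integer and $(\sqrt q)^{d+2}\le M$, one has $B\ge\sqrt q$. Let $H\in\{\pm1\}^{q\times q}$ be a Hadamard matrix, so that $\|Hx\|_2^2=q\|x\|_2^2$ for all $x\in\RR^q$.

The types are $d$ fillers $*_1,\dots,*_d$ and the $2q$ pairs $(a,b)\in[q]\times\{\pm1\}$. For $j\in[q]$, set $z_j(*_i)=e_i$. Set $z_j(a,b)=e_1$ if $H_{ja}b=1$, and $z_j(a,b)=0$ otherwise.

Draw independent uniform signs $x_{y,a}$ for $y\in[B]^d$ and $a\in[q]$. Group $y$ contains $20m\sqrt q\,y_i$ individuals of type $*_i$ for each $i$, and $m$ individuals of type $(a,x_{y,a})$ for each $a$. The other groups are empty. The number of individuals is at most
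\[
B^d\,(20dBm\sqrt q+mq)\le21dm\,B^{d+1}\sqrt q\le n .
\]
For a vector $t$ indexed by $[B]^d$, let $h\langle t\rangle$ be the measure on $\RR^d$ with mass $G-B^d$ at the origin and unit mass at each point
\[
20m\sqrt q\,y+\tfrac m2(q+t_y)\,e_1 .
\]
Then $h^j=h\langle S_j\rangle$, where $S_{j,y}=\sum_aH_{ja}x_{y,a}$.

\emph{Decoding.} Matching points with the same index gives $\emd(h\langle t\rangle,h\langle t'\rangle)\le\frac m2\|t-t'\|_1$. Equality holds if all entries of $t$ and $t'$ lie in $I=[-10\sqrt q,10\sqrt q]$. Indeed, points with the same index are then within $10m\sqrt q$ of each other, and are at least that far from all other points.

Let $\bar S_j$ be $S_j$ with its entries clipped to $I$. Let $t_j$ minimize $\emd(\hat h^j,h\langle t\rangle)$ over the integer vectors $t$ with entries in $I$. It is a function of the output alone, and $\bar S_j$ is one of the candidates. The triangle inequality gives
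\begin{equation}\label{eq:decode}
\tfrac m2\|t_j-\bar S_j\|_1\le2\emd\bigl(\hat h^j,h\langle\bar S_j\rangle\bigr)\le2\emd(\hat h^j,h^j)+m\|S_j-\bar S_j\|_1 .
\end{equation}

\emph{The error forced by privacy.} Fix $y$, and let $\hat x=H^{-1}(t_{j,y})_{j\in[q]}$. Flipping $x_{y,a}$ moves the dataset by distance $2m$. Condition on all other signs. Since $\frac12\bigl((\hat x_a-1)^2+(\hat x_a+1)^2\bigr)\ge1$, inequality \eqref{eq:tv} gives $\EE(\hat x_a-x_{y,a})^2\ge1/5$.

From now on, let $j$ be uniform in $[q]$, and write $t$, $S$, and $\bar S$ for the entries with index $(j,y)$. Then
\[
\EE(t-S)^2=\EE\sum_a(\hat x_a-x_{y,a})^2\ge q/5 .
\]
The variable $S$ is a sum of $q$ independent signs, so $\EE S^4\le3q^2$. For $r\ge0$ and $r_0>0$, the number $\max\{0,r-r_0\}$ is at most both $r^2/(4r_0)$ and $r^4/(9r_0^3)$. With $r_0=10\sqrt q$, this gives
\[
\EE(S-\bar S)^2\le\frac{3q}{1600},\qquad\EE|S-\bar S|\le\frac{\sqrt q}{3000}.
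\]
Since $|t-\bar S|\le20\sqrt q$, one has $(t-S)^2\le40\sqrt q\,|t-\bar S|+2(S-\bar S)^2$. Therefore $\EE|t-\bar S|\ge\sqrt q/250$. Summing over $y$ in \eqref{eq:decode},
\[
\EE\emd(\hat h^j,h^j)\ge B^dm\sqrt q\,\Bigl(\frac1{1000}-\frac1{6000}\Bigr)=\frac{B^dm\sqrt q}{1200}.
\]
Some $j$ and some choice of signs reach this average. Finally, $B\ge\frac12(M/\sqrt q)^{1/(d+1)}$ and $\sqrt q\ge\frac12\min\{\sqrt\kappa,M^{1/(d+2)}\}$. Since $mM=n/(21d)$ and $M\le\epsilon n$,
\[
B^dm\sqrt q\ \gtrsim\ n\Bigl(\frac{\sqrt q}M\Bigr)^{\frac1{d+1}}\ \gtrsim\ \cE_d(n,\kappa).
\]

\emph{Part (b).} Take $d$ types, one for each category, and let $B=\lfloor(n/(2dm))^{1/(d+1)}\rfloor\ge1$. For each $y\in[B]^d$, create $m$ groups. An independent fair coin decides whether all of them have size vector $2y$ or all have size vector $2y-e_1$. The other groups are empty, and there are at most $2dmB^{d+1}\le n$ individuals.

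The cell $h_{2y}$ equals $m$ or $0$ according to coin $y$, and flipping that coin moves the dataset by distance $m$. Since $|\hat h_{2y}-m|+|\hat h_{2y}|\ge m$, inequality \eqref{eq:tv} gives $\EE|\hat h_{2y}-h_{2y}|\ge m/10$. The expected $L_1$ error is thus at least $mB^d/10\gtrsim\cE_d(n,1)$ for some outcome of the coins.
\end{proof}

\end{document}
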